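# Dimension-Free Quantization for Decentralized Stochastic Control and the Bit Rate of Information Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation results for decentralized stochastic control with general spaces usually rest on continuity, compactness or predictor stability. We show that, for discounted cost, bounded densities can replace these conditions. We consider $N$ agents with standard Borel state and measurement spaces, finite action sets, a cost in $[0,1]$ and discount factor $\beta$. The initial, transition and measurement laws have bounded densities with respect to reference probability measures. For each sensor we construct one memoryless $B$-bit quantizer, using only the sensor and the reference measures. Under every information structure, these quantizers raise the optimal normalized cost by at most $C/\sqrt{(1-\beta)B}$. The constant depends only on $N$, the number of actions and the density bounds. For $\beta\ge1/2$ and sharing periods up to $1/(1-\beta)$, we prove a matching worst-case lower bound against all interactive protocols. Coming within a small $\varepsilon$ of the periodic sharing optimum therefore takes $\Theta\big(1/((1-\beta)\varepsilon^2)\big)$ bits per step. The same number of hidden states suffices, as does the same number of bits of common memory with time-varying updates. If the sensors are known and the system can be restarted, a near optimal policy can be learned from a number of episodes that, for fixed $\beta$, is polynomial in $1/\varepsilon$.

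**Keywords:** Decentralized stochastic control, information structures, quantization, communication complexity.

## I. Introduction and Problem Description

Sharing information makes decentralized control amenable to dynamic programming. With general spaces, however, one shared measurement or belief takes infinitely many bits. This paper determines, up to constants, how many bits are needed for models with bounded densities.

Let $\mathbb X,\mathbb Y^1,\dots,\mathbb Y^N$ be standard Borel spaces, and let $\mathbb U=\prod_i\mathbb U^i$ be finite. The system evolves, with independent noises, as
$$x_0\sim\mu,\qquad x_{t+1}\sim\mathcal T(\cdot\,|x_t,u_t),\qquad y^i_t\sim Q^i(\cdot\,|x_t).$$
Here $u_t$ and $y_t$ denote the joint action and the joint measurement. For a Borel cost $c:\mathbb X\times\mathbb U\to[0,1]$ and $\beta\in(0,1)$, the team minimizes
$$J(\gamma)=(1-\beta)\,E^\gamma\sum_{t\ge0}\beta^tc(x_t,u_t).$$
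We write $\tau=1/(1-\beta)$ for the effective horizon.

**Assumption I.1.** There are probability measures $\lambda$ on $\mathbb X$ and $\psi^i$ on $\mathbb Y^i$, and jointly Borel densities, such that
$$\mu=p_0\lambda,\qquad \mathcal T(dx'|x,u)=p(x'|x,u)\lambda(dx'),\qquad Q^i(dy|x)=h^i(x,y)\psi^i(dy),$$
with $p_0,p\le\Lambda$ and $h^i\le H$.

Throughout, $\psi=\bigotimes_i\psi^i$ and
$$\kappa=18\,|\mathbb U|\,\Lambda^2H^N.$$
No topology enters the assumption. The densities may vanish, so the predictor need not be stable.

### A. Information structures

An information structure specifies, for each agent and time $t$, which measurements $y^j_s$ $(s\le t)$ and actions $u^j_s$ $(s<t)$ the agent sees. A policy consists of Borel functions of these variables, and it may depend on time. We write $\Gamma$ for the set of policies and $J^*=\inf_\Gamma J$. The main examples are the following.

1. *$K$-step periodic information sharing (KSPISP).* For $qK\le t<(q+1)K$, all agents know $I_q=(y_s,u_s)_{s<qK}$. Each also knows its own measurements and past actions from the current period.
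2. *One-step delayed sharing (OSDISP).* This is the case $K=1$.
3. *Complete decentralization.* Each agent sees only its own data.

A *$B$-bit quantizer* is a Borel map $\sigma^i:\mathbb Y^i\to\{1,\dots,2^B\}$. Let $\Gamma_\sigma\subset\Gamma$ consist of the policies that use each $y^i_s$ only through $\sigma^i(y^i_s)$, and let $J^*_\sigma=\inf_{\Gamma_\sigma}J$.

### B. Literature Review and Contributions

Delayed and periodic sharing admit centralized reductions [2]–[5]. Mrani-Zentar and Yüksel [1] study these patterns with general spaces. They note that exact sharing is impractical, and they replace the common information by a finite window under predictor stability. A window of continuous measurements still contains infinitely many bits. Their concluding section proposes discretizing the measurements using weak Feller regularity, which gives no rate.

Quantized policies for teams are asymptotically optimal under continuity conditions [6]; see [8] for partially observed diffusions. For centralized problems, [7] gives error bounds in terms of cell diameters under Lipschitz conditions. The bounds in [9], [10] take a suitable compression of the common information as a hypothesis, and [10] verifies it for several finite models. Centralized controllers with a fixed number of memory bits are studied in [11]. Dimension-free guarantees are known for random grids in fully observed problems [12], for particle beliefs in centralized problems [13], and for learning under low-rank dynamics [14]. To our knowledge, neither a dimension-free rate for measurement quantization in dynamic teams nor a matching communication lower bound has been given before.

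Several ideas are borrowed:

- Lemma II.2 is in the spirit of weak regularity [15] and its entropy form [16].
- Its random threshold tests resemble the inner product protocol of [17], combined with Laplace's add-one rule.
- Sampling the state space follows [12].
- Tracking relative entropy through repeated compression follows [18].
- The lower bound rests on an inequality of Hadar, Liu, Polyanskiy and Shayevitz [19].

There are two main new ingredients. The first is one deterministic quantizer whose relative entropy error is $O(1/B)$ for all tests of the state at once. The second is a comparison that hides the state at alternate times. Together they make errors grow as the square root of time without any mixing.

### C. Statements of Main Results

The upper bounds below hold under Assumption I.1.

1. **Approximations.** For $B\ge100$, there are $B$-bit quantizers, determined by the sensors and the reference measures, with $J^*_\sigma-J^*\le N\sqrt{\kappa\tau/B}$ for every information structure (Theorem III.2). For accuracy $\varepsilon$, a model with $O(\tau/\varepsilon^2)$ hidden states suffices (Theorem III.3). Under KSPISP, so does a common register of $O(\tau/\varepsilon^2)$ bits with time-varying updates (Theorem III.4).
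2. **Optimality of the bit rate.** For $\beta\ge1/2$ and $K\le\tau$, there are two-agent models in which every protocol with $B$ bits per step loses at least $10^{-5}\min\{1,\sqrt{\tau/B}\}$ against KSPISP (Theorem IV.3).
3. **Learning.** With known sensors and restarts, and for fixed $\beta$, polynomially many episodes in $1/\varepsilon$ suffice (Theorem V.1).

The constants depend on the spaces only through $\Lambda$ and $H$. They grow exponentially in $N$. Section VI treats Gaussian noise in arbitrary dimension and shows that neither density bound can be dropped.

### D. Notation and Preliminaries

Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. We put $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$, so Pinsker's inequality reads $\mathrm{TV}\le\sqrt{D/2}$. Let
$$\Delta(a,b)=a\log(a/b)-a+b\ge0 .$$
This function is homogeneous of degree one. For probability densities $F$ and $G$, we have $D(F\|G)=\int\Delta(F,G)$.

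Under any policy, $u_t$ is a function $\gamma_t(y_{[0,t]})$ of the measurements. At each time we draw an auxiliary bit $r_t$, unseen by the agents, which equals $r$ with probability $c_r(x_t,u_t)$. Here $c_1=c$ and $c_0=1-c$. The *response law* $P^\gamma_n$ is the law of $(y_t,u_t,r_t)_{t<n}$. It determines the first $n$ expected stage costs.

If the expected stage costs of two systems differ by at most $a\sqrt{t+1}$ at each time $t$, then Jensen's inequality gives
$$|J-J'|\le a(1-\beta)\sum_t\beta^t\sqrt{t+1}\le a\sqrt\tau. \tag{1}$$

Let $A$ be an integral operator between $L^2$ spaces, with kernel satisfying $\iint h^2\le a$. Its squared singular values sum to at most $a$. Hence the projection $\Pi_k$ onto its first $k$ left singular functions satisfies
$$\|(I-\Pi_k)Af\|_2^2\le a\|f\|_2^2/k. \tag{2}$$

## II. Supporting Results: One Quantizer for All Tests

**Lemma II.1.** Let $Z_1,\dots,Z_m$ be i.i.d. in $[0,1]$ with mean $F$, and let $G=(1+\sum_jZ_j)/m$. Then $E\,\Delta(F,G)\le1/m$.

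**Proof.** Take a further independent copy $Z_{m+1}$. By exchangeability, with $0/0=0$,
$$F\,E\frac1G=m\,E\frac{Z_{m+1}}{1+\sum_{j\le m}Z_j}\le m\,E\frac{Z_{m+1}}{\sum_{j\le m+1}Z_j}\le1 .$$
Jensen's inequality gives $E[F\log(F/G)]\le0$. Finally, $EG-F=1/m$. ∎

**Lemma II.2.** Let $(\mathbb X,\lambda)$ and $(\mathbb Y,\nu)$ be standard Borel probability spaces. Let $h:\mathbb X\times\mathbb Y\to[0,H]$ be Borel, and let $B\ge100$. There is a $B$-bit quantizer on $\mathbb Y$ such that, for every $a>0$ and every Borel $f:\mathbb X\to[0,a]$,
$$\int\Delta(F_f,\bar F_f)\,d\nu\le\frac{9aH}{B},\qquad\text{where } F_f(y)=\int f(x)h(x,y)\lambda(dx).$$
Here $\bar F_f$ is the $\nu$-average of $F_f$ over the cells of the quantizer.

**Proof.** By homogeneity, assume $a=H=1$. Put $m=\lfloor B/2\rfloor$, and let $\mathcal E(f)$ denote the integral to be bounded.

*Step 1: finitely many tests suffice.* Let $\varphi(s)=s\log s$. For any partition,
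$$\mathcal E(f)=\int\big(\varphi(F_f)-\varphi(\bar F_f)\big)\,d\nu .$$
On $[0,1]$ we have $-1/e\le\varphi\le0$ and $|\varphi(s)-\varphi(s')|\le\sqrt{|s-s'|}$. Averaging over cells is a contraction, so
$$|\mathcal E(f)-\mathcal E(g)|\le2\|F_f-F_g\|_2^{1/2}. \tag{3}$$

Put $\delta=m^{-2}$ and $k=16m^4$. By (2), each $F_f$ lies within $\delta/4$ of $\Pi_kF_f$, which belongs to a unit ball of dimension at most $k$. Choose a maximal family $\mathcal F$ of tests whose projections are $\delta/2$-separated. A volume comparison gives
$$|\mathcal F|\le(1+4m^2)^k\le e^{32m^5}.$$
Every $F_f$ is within $\delta$ of some $F_g$ with $g\in\mathcal F$. By (3), it therefore suffices to achieve $\mathcal E(g)\le2/m$ on $\mathcal F$. This gives $\mathcal E(f)\le4/m\le9/B$ for all $f$.

*Step 2: a random quantizer.* Put $M=256m^6$. Embed $\mathbb Y$ in $[0,1]$ by a Borel isomorphism and cut at the quantiles of $\nu$ of orders $j/M$. This partitions $\mathbb Y$ into at most $M$ singletons and at most $M$ sets $A_\ell$ with $\nu(A_\ell)\le1/M$. Each singleton is a cell and contributes no error.

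For each $\ell$ and each $j\le m$, draw $\xi_{\ell j}\sim\lambda$ and $w_{\ell j}$ uniform on $[0,1]$, all independently. Subdivide $A_\ell$ according to the $m$ bits
$$\mathbf 1\{w_{\ell j}\le h(\xi_{\ell j},y)\},\qquad j=1,\dots,m.$$
Since $m\ge50$, the number of cells is at most $512m^62^m\le2^{2m}\le2^B$.

*Step 3: the error for one test.* Fix $f$, and let $\mathcal E_\ell$ be the contribution of $A_\ell$ to $\mathcal E(f)$. These variables are independent and lie in $[0,1/M]$. On $A_\ell$, the function
$$G(y)=\frac1m\Big(1+\sum_jf(\xi_{\ell j})\,\mathbf 1\{w_{\ell j}\le h(\xi_{\ell j},y)\}\Big)$$
is constant on cells. On each cell, the average of $F_f$ minimizes $\int\Delta(F_f,b)\,d\nu$ over constants $b$. Thus $\mathcal E_\ell\le\int_{A_\ell}\Delta(F_f,G)\,d\nu$. For fixed $y$, the summands in $G(y)$ are i.i.d. with mean $F_f(y)$. Lemma II.1 now gives $E\,\mathcal E_\ell\le\nu(A_\ell)/m$.

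Using $e^z\le1+(e-1)z$ on $[0,1]$, we obtain
$$P\big(\mathcal E(f)>2/m\big)\le e^{-2M/m}\prod_\ell E\,e^{M\mathcal E_\ell}\le e^{-(3-e)M/m}\le e^{-64m^5}.$$
A union bound over $\mathcal F$ completes the proof. ∎

## III. Finite Approximations and Their Near Optimality

Assumption I.1 is in force throughout this section.

### A. Quantized measurements

Fix $B\ge100$. Let $\sigma^i$ be the quantizer of Lemma II.2 for $(h^i,\lambda,\psi^i)$. Let $\bar h^i(x,\cdot)$ be the $\psi^i$-average of $h^i(x,\cdot)$ over its cells, set to zero on null cells. This is again a channel density bounded by $H$. Write $\bar P^\gamma_n$ and $\bar J$ for the response law and the cost when every $h^i$ is replaced by $\bar h^i$.

The channels $h^i$ and $\bar h^i$ may be far apart in total variation at every state. Their response laws are nevertheless close.

**Proposition III.1.** For every policy $\gamma$ and every $n$,
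$$\mathrm{TV}(P^\gamma_n,\bar P^\gamma_n)\le N\sqrt{\kappa n/B}.$$

**Proof.** We pass from one system to the other by $2N$ replacements. Each replaces $h^i$ by $\bar h^i$ for one agent $i$ at all times of one parity. Consider one replacement, and call these times *active*.

Enlarge the response sequence by revealing the states at inactive times. The states at active times remain hidden. We apply the chain rule for relative entropy to the enlarged sequence.

At an inactive time, $x_t$ has been revealed, and $(y_t,u_t,r_t)$ has the same conditional law in both systems. If time $0$ is inactive, $x_0$ also has the same law in both.

At an active time $t$, condition on everything revealed so far. For $t\ge1$ this includes $(x_{t-1},u_{t-1})$. Hence $x_t$ has the same density $\rho\le\Lambda$ in both systems, namely $p(\cdot\,|x_{t-1},u_{t-1})$ or $p_0$. Consider the block $(y_t,u_t,r_t,x_{t+1})=(y,u,r,x')$. As reference measure, take the product of $\psi$, counting measure in $(u,r)$, and $\lambda$. Before the replacement, the block has density
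$$\mathbf 1\{u=\gamma_t(y_{[0,t-1]},y)\}\int f(x)\,h^i(x,y^i)\,\lambda(dx),$$
where
$$f(x)=\rho(x)\,c_r(x,u)\,p(x'|x,u)\prod_{j\ne i}\tilde h^j(x,y^j)\le\Lambda^2H^{N-1}.$$
Each $\tilde h^j$ is $h^j$ or $\bar h^j$, and $f$ does not depend on $y^i$. After the replacement, the integral $F_f(y^i)$ becomes $\bar F_f(y^i)$.

The conditional relative entropy of the block is the integral of the indicator times $\Delta(F_f,\bar F_f)$. Since $\Delta\ge0$, we may drop the indicator, which removes the policy from the bound. Integrate over $y^i$ using Lemma II.2, and then over the remaining variables. The result is at most
$$2|\mathbb U|\cdot\frac{9\Lambda^2H^N}{B}=\frac\kappa B .$$

A replacement with $n'$ active times therefore moves the response law by at most $\sqrt{\kappa n'/(2B)}$ in total variation. The two values of $n'$ for one agent sum to $n$, so these two terms sum to at most $\sqrt{\kappa n/B}$. Summing over agents proves the claim. ∎

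**Theorem III.2.** Let Assumption I.1 hold and let $B\ge100$. The quantizer $\sigma^i$ depends only on $(h^i,\psi^i,\lambda,H,B)$. For every information structure and every $\gamma\in\Gamma$, there is $\gamma'\in\Gamma_\sigma$ with
$$J(\gamma')\le J(\gamma)+N\sqrt{\frac{\kappa}{(1-\beta)B}} .$$
In particular, $0\le J^*_\sigma-J^*\le N\sqrt{\kappa\tau/B}$.

**Proof.** For each agent $i$, time $t$ and label $z$, draw $\omega^i_{t,z}\sim\psi^i(\cdot\,|\sigma^i=z)$ independently. For null cells, use an arbitrary point. Let $\gamma^\omega$ apply $\gamma$ to the surrogate measurements
$$\hat y^i_t=\omega^i_{t,\sigma^i(y^i_t)} .$$
For each fixed $\omega$, this policy belongs to $\Gamma_\sigma$.

Now average over $\omega$. Given $x_t$ and the past, the $\hat y^i_t$ are independent with densities $\bar h^i(x_t,\cdot)$. Hence $E_\omega J(\gamma^\omega)=\bar J(\gamma)$, and some $\omega$ satisfies $J(\gamma^\omega)\le\bar J(\gamma)$. Proposition III.1 and (1) complete the proof. ∎

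### B. Finitely many hidden states

**Theorem III.3.** Let Assumption I.1 hold. For every $m\ge1$ there is a time-homogeneous model with $2m$ states whose cost $\hat J$ satisfies
$$|J(\gamma)-\hat J(\gamma)|\le6\sqrt{|\mathbb U|\Lambda\kappa\tau/m}\qquad\text{for every policy }\gamma .$$
Each state is a copy of a point of $\mathbb X$ and has that point's sensors and cost.

**Proof.** We sample the states first at odd times and then at even times. In either operation, call the times being sampled active. The inactive states have conditional densities $p'\le2\Lambda$ with respect to a probability measure $\nu$. In the first operation, $\nu=\lambda$. In the second, $\nu$ is uniform on the indices of the first sample.

Draw $\xi_1,\dots,\xi_m$ i.i.d. from $\lambda$. Let $\rho$ be $p_0$ or a transition density into an active time, and put $W=m^{-1}\sum_j\rho(\xi_j)$. If $W\ge1/2$, replace $\rho\lambda$ by the law giving index $j$ probability $\rho(\xi_j)/(mW)$. Otherwise, replace it by the uniform law. The new density with respect to the uniform law is at most $2\Lambda$, as the second operation requires.

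Fix $\rho$ and an action $u$ at the active time, and put
$$f(x)=\rho(x)\,c_r(x,u)\,p'(x'|x,u)\prod_ih^i(x,y^i)\le2\Lambda^2H^N .$$
Then $F=\int f\,d\lambda$ is a probability density in $(y,r,x')$, with respect to the product of $\psi$, counting measure and $\nu$. Let $\hat F$ be the corresponding density after the replacement. Let $G=m^{-1}\sum_jf(\xi_j)$, which has total mass $W$. Pointwise, wherever $F>0$,
$$E(\sqrt F-\sqrt G)^2\le\frac{\operatorname{Var}G}F\le\frac{2\Lambda^2H^N}m .$$
Where $F=0$, we have $G=0$ almost surely.

We claim that
$$\|\sqrt F-\sqrt{\hat F}\|_2^2\le24\,\|\sqrt F-\sqrt G\|_2^2 .$$
Indeed, $|1-\sqrt W|\le\|\sqrt F-\sqrt G\|_2$. If $W\ge1/2$, then $\hat F=G/W$, and the triangle inequality gives the claim with factor $4$. Otherwise $\|\sqrt F-\sqrt G\|_2^2>1/12$, while the left side is at most $2$.

Put $e(\rho)=\sum_u\|\sqrt F-\sqrt{\hat F}\|_2^2$. We have shown that $E\,e(\rho)\le96|\mathbb U|\Lambda^2H^N/m$. We can therefore fix a sample for which
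$$\eta:=e(p_0)+2\Lambda\sum_u\int e\big(p(\cdot\,|x,u)\big)\,\nu(dx)\le\frac{16|\mathbb U|\Lambda\kappa}m .$$

Use the blocks of Proposition III.1, and write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Under any policy, the conditional $\mathrm{Hel}^2$ of an active block is at most $e(\rho)$. In either system its expectation is at most $\eta$, because the preceding state has density at most $2\Lambda$ with respect to $\nu$.

Appending a block increases $\mathrm{Hel}^2$ by the conditional $\mathrm{Hel}^2$ integrated against the measure $\sqrt{dP\,dP'}$ on the past. This measure is at most $(P+P')/2$. Thus $n'$ active times give $\mathrm{TV}\le\mathrm{Hel}\le\sqrt{n'\eta}$. The two operations together move $P^\gamma_n$ by at most $\sqrt{32|\mathbb U|\Lambda\kappa n/m}$.

The resulting model alternates between the two samples, so it is time-homogeneous on their disjoint union. Apply (1). ∎

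Combining Theorems III.2 and III.3 gives a model with $2m$ states and $2^B$ symbols per sensor. For any information structure, a $\delta$-optimal policy of this finite model is optimal for the original one to within
$$\delta+N\sqrt{\kappa\tau/B}+12\sqrt{|\mathbb U|\Lambda\kappa\tau/m}.$$

### C. Finite common memory under periodic sharing

An *$R$-bit register policy* for KSPISP replaces $I_q$ by a variable $z_q\in\{1,\dots,2^R\}\times\mathbb U$. The initial value $z_0$ is fixed. The value $z_{q+1}$ is a function of $q$, $z_q$ and the data shared at the end of period $q$. Each action depends on the time, on $z_q$, and on the agent's own data from the current period.

**Theorem III.4.** Let Assumption I.1 hold and let $R\ge100$. For every KSPISP policy $\gamma$, there is an $R$-bit register policy $\gamma'$ with
$$J(\gamma')\le J(\gamma)+\sqrt{\kappa\tau/(KR)} .$$
If $\gamma\in\Gamma_\sigma$, then $\gamma'$ can be taken in $\Gamma_\sigma$.

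**Proof.** The idea is to treat the whole history as a measurement of the state. Let $P$ be the law under $\gamma$. Fix $t=qK$ with $q\ge1$, and write $I_q=(I',y_{t-1},u_{t-1})$.

Given $I'$, the state $x_{t-1}$ has a density $\pi(\cdot\,|I')\le\Lambda$. Let $\nu_q$ be the law of $I_q$ obtained as follows: $I'$ has its law under $P$, the measurement $y_{t-1}\sim\psi$ is independent of $I'$, and $u_{t-1}$ is chosen by $\gamma$. With respect to $\lambda\otimes\nu_q$, the pair $(x_{t-1},I_q)$ has density
$$k(x,I_q)=\pi(x|I')\prod_ih^i(x,y^i_{t-1})\le\Lambda H^N .$$
The pair $(x_t,I_q)$ then has density $\int p(x'|x,u_{t-1})\,k(x,I_q)\,\lambda(dx)$.

For each value of $u_{t-1}$, apply Lemma II.2 to $k$, with $\nu_q$ conditioned on that value. Let $z=\zeta_q(I_q)$ consist of the resulting label and $u_{t-1}$. Use the tests $f=p(x'|\cdot,u_{t-1})$ and integrate over $x'$. This gives
$$D\big(P_{x_t,I_q}\,\big\|\,P_{x_t,z}\otimes\nu_q(\cdot\,|z)\big)\le\eta:=9\Lambda^2H^N/R. \tag{4}$$

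Now construct a randomized controller. Draw $\omega_{q,z}\sim\nu_q(\cdot\,|z)$ independently for all $q\ge1$ and $z$. For a null cell, use any point of that cell. In period $q$, the agents act as $\gamma$ would with common information $\hat I_q=\omega_{q,z_q}$, where $\hat I_0$ is empty. At the end of the period they set
$$z_{q+1}=\zeta_{q+1}(\hat I_q,\text{ data of period }q).$$

Let $D_q$ be the relative entropy of the law of $(x_{qK},I_q)$ under $P$ from the law of $(x_{qK},\hat I_q)$ under this controller. Both systems apply the same kernel during a period. By data processing, the two laws of $(x_{(q+1)K},z_{q+1})$ have relative entropy at most $D_q$. The chain rule and (4) then give $D_{q+1}\le D_q+\eta$. Since $D_0=0$, we have $D_q\le q\eta$.

The expected stage costs at a time $t$ in period $q$ thus differ by at most
$$\sqrt{q\eta/2}\le\sqrt{\kappa(t+1)/(KR)} .$$
Apply (1), and fix a value of $\omega$ whose cost is at most the average. This is a register policy.

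For the last assertion, apply the argument to the model with quantized measurements. That model satisfies Assumption I.1 with the same bounds. ∎

## IV. Optimality of the Bit Rate

The lower bound allows much more than memoryless quantization.

**Definition IV.1.** In a *$B$-bit communication policy*, each agent sees its own measurements exactly, all past actions, and a public blackboard. Between the arrival of $y_t$ and the choice of $u_t$, agents may write bits on the blackboard one at a time. The public record determines who writes next and when writing stops. Each bit may depend on everything its writer knows. At most $B(t+1)$ bits may have been written when $u_t$ is chosen.

Randomization gives no advantage, since the random seed can be fixed. We use the following published result.

**Lemma IV.2** ([19], inequality (10), from Theorems 4 and 5). Two parties hold $\pm1$ strings whose coordinate pairs are i.i.d., unbiased and have correlation $\rho$. Let $G_\rho$ be the law of the transcript of a fixed interactive protocol with at most $L$ possible transcripts. Then $D(G_\rho\|G_0)\le\rho^2\log L$.

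**Theorem IV.3.** Let $\beta\ge1/2$ and $B\ge1$. There is a finite model satisfying Assumption I.1, with $N=|\mathbb U|=\Lambda=H=2$, that has the following property. For every $K\le\tau$, every $B$-bit communication policy $\gamma$ satisfies
$$J(\gamma)-J^*_{\rm KSPISP}\ge10^{-5}\min\{1,\sqrt{\tau/B}\}.$$

**Proof.** Put $d=2^{18}\max\{B,\lceil\tau\rceil\}$. The state is $x_t=(\theta,j_t,b_t)$. The sign $\theta$ is uniform and never changes. The pairs $(j_t,b_t)$ are i.i.d. uniform on $\{1,\dots,d\}\times\{\pm1\}$. Both measurement spaces are $\{\pm1\}^d$. With respect to uniform reference measures,
$$h^1(x,y)=1+b\,y_j,\qquad h^2(x,y)=1+\theta b\,y_j .$$
Agent 1 chooses $u^1\in\{\pm1\}$, Agent 2 has a single action, and $c=\mathbf 1\{u^1\ne\theta\}$. Given $\theta$, the pairs $(y^1_t,y^2_t)$ are i.i.d. with density $1+\theta\langle y^1,y^2\rangle/d$.

*Step 1: exact sharing.* Let $k=\lceil\tau/2\rceil\le d$. At each time $t\ge\lceil\tau\rceil$, the common information contains $K\lfloor t/K\rfloor\ge(t+1)/2$ measurement pairs, and hence at least $k$ of them. Agent 1 plays the sign of $S=\sum_{s<k}\langle y^1_s,y^2_s\rangle$. Before that time, it plays a constant.

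We have $\theta S=k+Z$, where $Z$ is a sum of $k(d-1)$ independent fair signs and is independent of $\theta$. The probability of a correct guess exceeds that of a wrong guess by $P(-k<Z\le k)$. This interval contains the $k$ most likely values of $Z$. By Chebyshev's inequality, the set $\{|Z|\le2\sqrt{kd}\}$ has probability at least $3/4$, and it contains at most $3\sqrt{kd}$ possible values. Therefore
$$P(-k<Z\le k)\ge\tfrac14\sqrt{k/d}.$$
Since $\beta^{\lceil\tau\rceil}\ge1/8$, it follows that
$$J^*_{\rm KSPISP}\le\frac12-\frac1{64}\sqrt{\frac\tau{2d}}\le\frac12-\frac1{91}\sqrt{\frac\tau d}. \tag{5}$$

*Step 2: comparison with correlated strings.* Put $\rho=1/d$ and $w_l=\theta y^1_ly^2_l$. We compare the true density $1+\rho\sum_lw_l$ with the product density $\prod_l(1+\rho w_l)$.

Use the identity $(1+\rho w_l)^{-1}=(1-\rho w_l)/(1-\rho^2)$. With the $w_l$ taken i.i.d. of mean $-\rho$, it gives
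$$1+\chi^2=(1-\rho^2)^{-d}\,E\Big(1+\rho\sum_lw_l\Big)^2=(1-\rho^2)^{-d}(1-\rho+\rho^2-\rho^3).$$
The relative entropy is therefore at most
$$\log(1+\chi^2)\le\frac{\rho}{1-\rho^2}-\rho+\rho^2\le2\rho^2 .$$
By Pinsker's inequality, the first $n$ measurement pairs are within $\sqrt n/d$, in total variation, of strings with coordinatewise correlation $\theta/d$.

*Step 3: limited communication.* Put $n=t+1$. The blackboard and the actions through time $t$ form the transcript of a protocol on the first $n$ measurement pairs. There are at most $2^{(B+1)n}$ such transcripts. By Step 2, Lemma IV.2 and Pinsker's inequality, the transcript law under either value of $\theta$ is within
$$\frac{\sqrt n}d+\frac1d\sqrt{\frac{(B+1)n\log2}2}\le\frac{2\sqrt{Bn}}d$$
of the same law $G_0$. Hence $P(u^1_t\ne\theta)\ge\frac12-2\sqrt{B(t+1)}/d$. Summing as in (1),
$$J(\gamma)\ge\frac12-\frac{2\sqrt{B\tau}}d\ge\frac12-\frac1{256}\sqrt{\frac\tau d}. \tag{6}$$

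Subtract (5) from (6). Since $\lceil\tau\rceil\le3\tau/2$, the gap is at least
$$\Big(\frac1{91}-\frac1{256}\Big)\frac{\sqrt{2/3}}{512}\min\{1,\sqrt{\tau/B}\}\ge10^{-5}\min\{1,\sqrt{\tau/B}\}.\qquad∎$$

**Corollary IV.4.** Fix upper limits, each at least $2$, on $N$, $|\mathbb U|$, $\Lambda$ and $H$. Let $\beta\ge1/2$, $K\le\tau$ and $0<\varepsilon<10^{-5}$. Consider the least $B$ such that every model within these limits has a $B$-bit communication policy of cost at most $J^*_{\rm KSPISP}+\varepsilon$. Then
$$B=\Theta\Big(\frac1{(1-\beta)\varepsilon^2}\Big),$$
with constants depending only on the four limits.

**Proof.** The lower bound is Theorem IV.3. For the upper bound, the agents post their quantized measurements from Theorem III.2, using $\lceil4N^2\kappa\tau/\varepsilon^2\rceil$ bits each. They then follow an $\varepsilon/2$-optimal policy in $\Gamma_\sigma$. ∎

Thus interaction, coding across time and knowledge of the plant can improve the worst-case rate of the fixed quantizers only by a constant factor.

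## V. Learning with Known Sensors

The quantizers can be chosen before the dynamics are known. Suppose that a learner knows $\lambda,\psi^i,h^i,\Lambda,H$ and $\beta$, but not $\mu$, $\mathcal T$ or $c$. In each episode, the system is restarted from $\mu$ and run for $n$ steps with independent uniform actions. The learner records the actions $\mathbf u$, the unquantized measurements $\mathbf y$, and the realized cost
$$C=(1-\beta)\sum_{t<n}\beta^tc(x_t,u_t).$$

Let $A:L^2(\lambda^{\otimes n})\to L^2(\psi^{\otimes n})$ be the operator with the known kernel $\prod_{t<n}\prod_ih^i(x_t,y^i_t)$. Let $e_1,e_2,\dots$ be its left singular functions. For $0<\varepsilon<1$, put
$$n=\Big\lceil\frac{\log(1/\varepsilon)}{\log(1/\beta)}\Big\rceil,\qquad V=(|\mathbb U|\Lambda H^N)^n,\qquad k=\lceil V/\varepsilon^2\rceil .$$
If $A$ has rank below $k$, all its singular functions are used.

**Algorithm 1.**

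1. Collect $S$ independent episodes $(\mathbf u^s,\mathbf y^s,C^s)$.
2. For each $\mathbf u\in\mathbb U^n$, form the orthogonal series estimate
$$\hat w_{\mathbf u}=\sum_{l\le k}\Big(\frac{|\mathbb U|^n}S\sum_s\mathbf 1\{\mathbf u^s=\mathbf u\}\,C^s\,e_l(\mathbf y^s)\Big)e_l .$$
3. Let $\gamma(\mathbf y)$ denote the action sequence that $\gamma$ produces from $\mathbf y$. Minimize $\int\hat w_{\gamma(\mathbf y)}(\mathbf y)\,\psi^{\otimes n}(d\mathbf y)$ over the finitely many $n$-step policies in $\Gamma_\sigma$. Extend a minimizer arbitrarily to a policy $\hat\gamma\in\Gamma_\sigma$.

**Theorem V.1.** Let Assumption I.1 hold, and let $B\ge100$ and $S\ge2V^3/\varepsilon^4$. For every information structure,
$$E\,J(\hat\gamma)\le J^*+N\sqrt{\kappa\tau/B}+4\varepsilon .$$
For fixed $\beta,N,|\mathbb U|,\Lambda,H$, the required $S$ is polynomial in $1/\varepsilon$.

**Proof.** Let $\rho_{\mathbf u}\le\Lambda^n$ be the density of the state path under the open-loop actions $\mathbf u$. Regard $C$ as a function of that path, and put $w_{\mathbf u}=A(\rho_{\mathbf u}C)$. As in the static reduction [20], the cost of the first $n$ steps of any policy is
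$$J_n(\gamma)=\int w_{\gamma(\mathbf y)}(\mathbf y)\,\psi^{\otimes n}(d\mathbf y).$$
The objective in Step 3 therefore differs from $J_n$, uniformly in $\gamma$, by at most
$$Z=\Big(\sum_{\mathbf u}\|\hat w_{\mathbf u}-w_{\mathbf u}\|_2^2\Big)^{1/2}.$$

The estimate $\hat w_{\mathbf u}$ is unbiased for $\Pi_kw_{\mathbf u}$. Given $\mathbf u$, the density of $\mathbf y$ is at most $H^{Nn}$. Each estimated coefficient thus has variance at most $|\mathbb U|^nH^{Nn}/S$. The squared kernel of $A$ integrates to at most $H^{Nn}$, and $\|\rho_{\mathbf u}C\|_2^2\le\Lambda^n$. By (2),
$$EZ^2\le\frac Vk+\frac{kV^2}S\le2\varepsilon^2 .$$

Consequently $E\,J_n(\hat\gamma)\le J^*_\sigma+2\sqrt2\,\varepsilon$. The remaining steps cost at most $\beta^n\le\varepsilon$. Theorem III.2 completes the proof. ∎

This theorem bounds the number of episodes only. The degree of the polynomial grows with $\tau$, and Step 3 is not claimed to be computationally efficient.

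## VI. Examples

### A. Gaussian noise in arbitrary dimension

Consider
$$x_{t+1}=\Phi(x_t,u_t)+v_t,\qquad y^i_t=\phi^i(x_t)+w^i_t,$$
in Euclidean spaces of any dimensions. The noises and $x_0$ are independent standard Gaussian vectors. The maps $\Phi$ and $\phi^i$ are Borel, with Euclidean norm at most $a$. The actions and the cost are as in Section I.

**Corollary VI.1.** For $B\ge100$, put $L=2\exp(a^2/2+a\sqrt{2\log B})$. There are $B$-bit quantizers, depending only on $\phi^i$, $a$ and $B$, such that for every information structure
$$J^*_\sigma-J^*\le\Big(N\sqrt{18|\mathbb U|L^{N+2}}+2\sqrt{N+1}\Big)\sqrt{\tau/B}.$$
The right side is $\sqrt\tau\,B^{-1/2+o(1)}$, uniformly in the dimensions.

**Proof.** Take standard Gaussian reference measures. A Gaussian with mean $b$, where $|b|\le a$, has density $\ell(z)=\exp(\langle b,z\rangle-|b|^2/2)$. By the Gaussian tail bound, it gives the set $\{\ell>L/2\}$ probability at most $1/B$.

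Remove that mass and redistribute it according to the reference measure. The new densities are at most $L$, and each kernel moves by at most $1/B$ in total variation. By coupling, the expected cost of any policy at time $t$ changes by at most
$$\min\{1,(N+1)(t+1)/B\}\le\sqrt{(N+1)(t+1)/B}.$$
Apply Theorem III.2 to the modified model, and use (1) twice to return to the original one. ∎

### B. Neither density bound can be dropped

**Example VI.2 (no bound on $H$).** Let $x_t=(a_t,b_t,e_t)$, with all $a_t,b_t$ independent and uniform on $\{0,1\}^d$. Put $e_0=0$ and $e_{t+1}=\langle a_t,b_t\rangle\bmod2$, so that $\Lambda=2$. The two agents observe $a_t$ and $b_t$ respectively. Only Agent 1 acts, and $c=\mathbf 1\{u^1\ne e\}$. The optimal OSDISP cost is zero.

For a $B$-bit communication policy and $t\ge1$, condition on all measurements except $(a_{t-1},b_{t-1})$. The transcript partitions these pairs into at most $2^{(B+1)(t+1)}$ rectangles. By Lindsey's lemma (see [21]), each rectangle $\mathcal R$ satisfies $|E[(-1)^{\langle a,b\rangle}\mathbf 1_{\mathcal R}]|\le2^{-d/2}$. The error probability at time $t$ is therefore at least $\frac12-2^{(B+1)(t+1)-d/2}$. For every fixed $B$, the loss is at least $\beta/2-o(1)$ as $d\to\infty$.

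**Example VI.3 (no bound on $\Lambda$).** Take one agent, $\beta\ge1/2$ and $L=\lceil\tau\rceil$. The state contains a fixed uniform sign $\theta$, a fixed independent uniform index $j\in\{0,1\}^L$, and a clock. A measurement is a pair $(v,b)$, where $v$ is a sign vector indexed by $\{0,1\}^L$ and $b$ is a bit. It is uniform subject to the following constraints: $v_j=\theta$ at time $0$, and $b$ is the $t$-th bit of $j$ at times $1\le t\le L$. Thus $H=2$. Let $c=\mathbf 1\{u\ne\theta\}$.

With exact measurements, the agent knows $\theta$ from time $L$ onward. With a $B$-bit quantizer, its mutual information with $\theta$ is at most
$$2^{-L}\sum_jI\big(v_j;\sigma(y_0)\big)\le2^{-L}B\log2,$$
where $v$ is the vector seen at time $0$. By Pinsker's inequality, the loss is at least
$$\beta^L/2-\sqrt{B2^{-L}}\ge1/16-\sqrt{B2^{-L}} .$$
The quantizer therefore needs a number of bits exponential in the horizon.

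## VII. Conclusion

For discounted teams with finite actions and bounded densities, one fixed quantizer per sensor is near optimal under every information structure. Its rate of order $1/((1-\beta)\varepsilon^2)$ bits per step is worst-case optimal for periodic sharing with $\beta\ge1/2$ and $K\le1/(1-\beta)$, even among interactive protocols. We do not claim that the bounds on hidden states, common memory or episodes are sharp. The best dependence on $N$, $\Lambda$ and $H$, and the corresponding rate for average cost, are left open.
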